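\documentclass[onecolumn,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{The sample cost of testing conservation laws at long times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many experiments are needed to test a conservation law up to time $T$. Each experiment prepares the same known state, lets it evolve undisturbed under an unknown time-independent generator for a time at most $T$, and measures. The protocol of Zhan, Elben, Huang and Tong detects a violation of size $\epsilon$ in a local observable with $\tO(T/\epsilon^2)$ experiments. We prove that this is optimal up to logarithms if the measurement times are fixed in advance, even on spin chains, and also if the Hamiltonian is bounded but nonlocal. With local interactions and adaptive times, the optimal exponent is $2/3$. We construct spin chains of $\Or(\log T)$ qubits on which every protocol needs $\Omega((T/\log T)^{2/3}/\epsilon^2)$ experiments. Conversely, $\tO(\mathrm{poly}(N)\,T^{2/3}/\epsilon^2)$ experiments suffice for any Hamiltonian or Lindbladian with bounded finite-range couplings on a known lattice of $N$ qubits. The upper bound uses entangled measurements and is not computationally efficient. The two bounds agree up to logarithms when $N$ is polylogarithmic in $T$.
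\end{abstract}

\maketitle

\section{Introduction}

A conservation law is a statement about every instant of an evolution, while an experiment sees one instant per run. An observable could stay constant for a very long time, move briefly, and return. Certifying a conservation law means ruling out such an event at times when no measurement was made.

Zhan, Elben, Huang and Tong \cite{ZEHT} formulated this as a hypothesis test. For an observable $O$ and an initial state $\rho$, let
\begin{equation}
d(O,\rho)=\max_{0\le t\le T}\Big|\tr[O\rho(t)]-\frac1T\int_0^T\tr[O\rho(\tau)]\,\mathrm{d}\tau\Big| .
\end{equation}
The task is to distinguish $d=0$ from $d\ge\epsilon$. Their Theorem~2 does this for a local observable with $\tO(\Gamma T/\epsilon^2)$ samples. Here $1/\Gamma$ is the time scale on which the expectation value can vary, and $\Gamma=\Or(1)$ for geometrically local Hamiltonians. The protocol interpolates separately on each time window of length $1/\Gamma$, which accounts for the factor $T$.

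It is not clear that this factor is needed. A local Hamiltonian on $N$ qubits has only $\Or(N)$ parameters, and $\Or(N\log(NT/\epsilon))$ bits describe its whole trajectory. One might therefore hope for a cost polynomial in $N$ and $\log T$.

In this work, we show that this hope fails, although the linear cost can be beaten. The dependence on $T$, up to logarithms and in the first row up to a polynomial in $N$, is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & times fixed in advance & \quad adaptive times\\ \hline
geometrically local dynamics & $T/\epsilon^2$ & $T^{2/3}/\epsilon^2$\\
arbitrary Hamiltonians of bounded norm & $T/\epsilon^2$ & $T/\epsilon^2$
\end{tabular}
\end{center}
The three linear upper bounds are those of Ref.~\cite{ZEHT}. We prove all four lower bounds and the $T^{2/3}$ upper bound. The lower bounds use $\Or(\log T)$ qubits, a computational basis state and a single-qubit observable. They allow arbitrary measurements and quantum memory.

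The exponent $2/3$ comes from a trade-off. A local generator depends linearly on few parameters. Measuring to accuracy $\eta$ at a few well-chosen times, at a cost of about $\eta^{-2}$, turns out to limit the \emph{rate} of any unpredicted motion to about $\eta$ at all times. An unpredicted event of size $\epsilon$ then lasts for a time $\epsilon/\eta$, and a coarse scan finds it with about $T\eta/\epsilon^3$ samples. The costs balance at $\eta=\epsilon T^{-1/3}$. Our main example is a spin chain for which neither cost can be avoided without paying the other.

To our knowledge, neither a lower bound growing with $T$ nor a sublinear upper bound with polynomial dependence on $N$ was known for this task. The lower bound in Ref.~\cite{ZEHT} concerns conservation for all initial states and uses a nonlocal oracle. Recent lower bounds in Hamiltonian property testing \cite{Allen,ELZ} concern the evolution time needed to test the generator itself. Tomography of parametrized states \cite{SEM} saves samples when the time dependence is sparse in a suitable basis, which we do not assume. Long-time dynamics can also be studied by learning the Hamiltonian from many different input states \cite{CCH,BMEDJ}. If control pulses are available too, polylogarithmically many experiments in the inverse precision suffice \cite{HTFS}. Our lower bounds are therefore specific to the access model of Theorem~2 in Ref.~\cite{ZEHT}. Finally, Refs.~\cite{EF,YHU} produce a late burst in a local observable by tailoring the initial state to the burst time. In our examples the initial state is fixed, and the burst must be hard to detect by any measurement at other times.

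\section{Algorithm Description}
\label{sec:alg}

A \emph{sample} is one copy of $\rho(t)=e^{t\cL}\rho$ for a classically chosen $t\in[0,T]$. The state $\rho$ is known and the generator $\cL$ is not. A protocol is \emph{adaptive} if $t$ may depend on earlier outcomes. It is \emph{nonadaptive} if all times are chosen, possibly at random, before any sample is received. Sample counts are worst-case.

\vspace{1em}
\noindent\textbf{Linear families of generators.}
The algorithm applies when $\cL$ lies in a known family
\begin{equation}
\label{eq:family}
\cL_\theta=\cL^{(0)}+\sum_{a=1}^m\theta_a\cL^{(a)},\qquad \theta\in\Theta\subseteq[-1,1]^m .
\end{equation}
The $\cL^{(a)}$ are linear maps on Hermitian matrices. We assume that $\cL_\theta$ is a Lindblad generator, possibly a purely Hamiltonian one, for each $\theta\in\Theta$. We also assume that these generators and $\cL^{(1)},\dots,\cL^{(m)}$ have norm at most $\Lambda$, in the norm induced by the trace norm. Bounded finite-range Hamiltonians or Lindbladians on a known lattice of $N$ qubits form such a family with $m,\Lambda=\Or(N)$.

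We write $\rho_\theta(t)=e^{t\cL_\theta}\rho$ and assume $\Lambda T\ge1$. After increasing $\Lambda$ by a factor of at most two, we may use units in which $\Lambda=1$ and $T$ is an integer. An \emph{interval} is one of $[0,1],\dots,[T-1,T]$.

\vspace{1em}
\noindent\textbf{Filtering candidates.}
The algorithm keeps a set $\cS$ of candidates, initially a fine net in $\Theta$. To \emph{filter} at time $t$ with accuracy $\gamma$, we measure copies of $\rho(t)$ and discard candidates, so that any two survivors obey $\|\rho_\theta(t)-\rho_{\theta'}(t)\|_1\le\gamma$. This is the usual reduction from hypothesis selection to shadow tomography \cite{BO}.

For an interval $I$, define the pseudometric
\begin{equation}
\dist_I(\theta,\theta')=\max_{t\in I}\max\big\{\|\rho_\theta(t)-\rho_{\theta'}(t)\|_1,\ \|\cL_\theta\rho_\theta(t)-\cL_{\theta'}\rho_{\theta'}(t)\|_1\big\}.
\end{equation}
To \emph{refine} $I$, we filter at $\Or(\log(1/\eta))$ points of $I$, so that any two survivors obey $\dist_I\le\eta$. This step uses polynomial interpolation, as in Refs.~\cite{ZEHT,Franca}.

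\vspace{1em}
\noindent\textbf{Choosing the times.}
Call $\nu\in\cS$ a \emph{leader} for $I$ if more than half of $\cS$ lies within $\dist_I\le\eta$ of $\nu$. The algorithm depends on an integer spacing $w$, the accuracy $\eta$, and a threshold $b=\tO(\sqrt m\,\eta)$, all fixed in Appendix~\ref{app:upper}. It first filters with accuracy $\epsilon/8$ at the multiples of $w$ in $[0,T)$. It then repeats the following steps.
\begin{enumerate}
\item If some interval has no leader, refine it and return to step 1.
\item Otherwise choose a leader $\nu_I$ for each interval $I$. Look for an interval $I$, a time $t\in I$ and candidates $\theta,\theta'\in\cS$ with
\begin{equation}
\label{eq:witness}
\|(\cL_\theta-\cL_{\theta'})\rho_{\nu_I}(t)\|_1>b .
\end{equation}
If they exist, refine $I$ and return to step 1.
\item Otherwise output any element of $\cS$.
\end{enumerate}
The searches in these steps are classical computations and consume no samples. Step~1 is the halving method of learning theory \cite{Littlestone,Hegedus}. We analyze step~2 with the determinant argument that bounds the eluder dimension of linear models \cite{RVR}.

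\section{Rigorous Guarantees}

We first state what the algorithm achieves. The notation $\tO$ hides factors polylogarithmic in $m\Lambda T/(\epsilon\delta)$.

\begin{thm}
\label{thm:upper}
Let $\rho$ be known, let $\cL$ lie in a known family \eqref{eq:family} with $\Lambda T\ge1$, and let $0<\epsilon,\delta<1/2$. An adaptive protocol with collective measurements uses
\begin{equation}
\tO\big(m^2\,(m\Lambda T)^{2/3}\epsilon^{-2}\big)
\end{equation}
samples and, with probability at least $1-\delta$, outputs $\hat\theta$ such that $\|\rho_{\hat\theta}(t)-\rho(t)\|_1\le\epsilon$ for all $t\in[0,T]$. If $\rho$ is pure and all $\cL_\theta$ are Hamiltonian, then $\tO(m\,(m\Lambda T)^{2/3}\epsilon^{-2})$ samples suffice, each measured separately in a random $N$-qubit Clifford basis.
\end{thm}

The proof is in Appendix~\ref{app:upper}. Run with accuracy $\epsilon/5$, the protocol determines $d(O,\rho)$ to within $2\epsilon/5$ for all $O$ with $\|O\|\le1$ at once. It therefore solves the testing problem. On a lattice the cost is $\tO(N^{7/3}T^{2/3}/\epsilon^2)$ for closed systems in a pure state, and $\tO(N^{10/3}T^{2/3}/\epsilon^2)$ in general. This improves on Ref.~\cite{ZEHT} once $T$ exceeds a fixed power of $N$.

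Next we show that the exponent cannot be lowered. A \emph{tester} for a set of Hamiltonians accepts each member with $d=0$, and rejects each member with $d\ge\epsilon$, with probability at least $2/3$. It may know the set, store samples and measure them jointly. A \emph{spin chain} is a line of cells with at most seven qubits each. Its Hamiltonian is time independent and has one term for each pair of neighboring cells, of norm at most an absolute constant. Spin chains satisfy the hypothesis of Ref.~\cite{ZEHT} with $\Gamma=\Or(1)$, by the derivative bound proved there.

\begin{thm}
\label{thm:lower}
There are constants $c,T_0>0$ such that the following holds for $T\ge T_0$ and $0<\epsilon\le1/60$. There exist a set of spin-chain Hamiltonians on $\Or(\log T)$ qubits, a computational basis state $\rho$ and a single-qubit Pauli operator $O$, for which every adaptive tester needs at least
\begin{equation}
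c\,(T/\log T)^{2/3}\epsilon^{-2}
\end{equation}
samples. One Hamiltonian in the set commutes with $O$, and all the others have $d(O,\rho)\ge\epsilon$.
\end{thm}

The proof is in Appendices~\ref{app:fid}--\ref{app:lower}. Idle qubits can be added freely. So for a suitable constant $C$, the optimal sample complexity on chains with $C\log T\le N\le\mathrm{polylog}(T)$ is $T^{2/3}/\epsilon^2$ up to logarithms.

Finally, we show that the improvement over Ref.~\cite{ZEHT} needs both adaptivity and an assumption on the structure of the generator.

\begin{thm}
\label{thm:linear}
There are constants $c,T_0>0$ such that the following hold for $T\ge T_0$ and $0<\epsilon\le1/60$. In each case there are $\Or(\log T)$ qubits, $\rho$ is a computational basis state, and $O$ is a single-qubit Pauli operator.
\begin{enumerate}
\item[(a)] For some set of spin-chain Hamiltonians, every nonadaptive tester needs $cT/(\epsilon^2\log T)$ samples.
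\item[(b)] For some set of Hamiltonians with $\|H\|\le\pi$, every adaptive tester needs $cT/\epsilon^2$ samples.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:linear}. Part (b) shows that Theorem~2 of Ref.~\cite{ZEHT} has the optimal dependence on $\Gamma T$ and $\epsilon$ under its own hypotheses, up to logarithms. Part (a) and Theorem~\ref{thm:upper} separate adaptive from nonadaptive protocols on the same spin chains.

\section{Hard examples}

This section explains the two spin chains informally. Both run a binary counter by Feynman's clock construction \cite{Feynman}. The successive configurations of $\Or(\log T)$ qubits act as the sites of a line of length $\Theta(T)$, and the system behaves as a particle hopping on that line.

\subsection{Hiding a violation from an adaptive protocol}

The Hamiltonian must encode the time of the violation. If the terms that encode it acted visibly, a protocol could read the time and then measure there. We let these terms act only on a branch of small amplitude. The idea comes from interaction-free measurement and counterfactual computation \cite{Kwiat,MJ}.

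In each counting cycle, a probe qubit is rotated by a small angle $\eta$. Only in the branch where the probe is $\ket1$, the high bits of the counter are compared with a secret number. A mismatch flips the sign of that branch, so the next rotation undoes the previous one. A match lets the rotations add up. The match lasts for $W$ cycles, during which the probe turns by an angle $\eta W/2=\Theta(\epsilon)$ and then returns exactly to $\ket0$. No record of the event remains, not even a delay of the clock.

At a typical time the state has infidelity $\Or(\epsilon^2/W^2)$ with that of a chain in which the probe is idle. The event occupies a fraction of about $W/T$ of the time. For $W\approx T^{1/3}$, neither precise measurement nor scanning succeeds with far fewer than $T^{2/3}/\epsilon^2$ samples.

The clock must also be sharp enough for the event to appear at a definite time. We launch a wave packet from a basis state through one weak bond, as in quantum state transfer \cite{Banchi}. At the band center, dispersion over a time $T$ acts on the scale $T^{1/3}$, which is just small enough.

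\subsection{Hiding a violation from a fixed schedule}

Against a nonadaptive protocol the time of the event need not be secret, but the event must be very short. The position of the clock particle is a sum of local operators, so a uniform force on it is a local term. The resulting Bloch oscillation \cite{Bloch} refocuses the particle on its initial site after a period of our choice, for a duration of order one. A local change of basis turns this revival into a spike of the probe.

\section{Conclusion and Outlook}

For one known initial state and undisturbed evolution, the linear cost found in Ref.~\cite{ZEHT} is optimal up to logarithms for nonadaptive protocols and for unstructured Hamiltonians. For local dynamics, adaptive protocols reach the exponent $2/3$, and no smaller exponent is possible with a prefactor polynomial in $N$.

Three questions remain open. We do not know whether single-qubit measurements can reach the exponent $2/3$. We do not know whether the exhaustive classical search in our algorithm can be avoided. We have also not determined the best power of $m$ in Theorem~\ref{thm:upper}. The examples of Theorem~\ref{thm:linear}(b) form a family \eqref{eq:family} with $m<T$ and $\Lambda=\Or(1)$, so this power is at least $1/3$.

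\clearpage
\appendix
\begin{center}
{\large\textbf{Supplemental Material}}
\end{center}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}. Appendix~\ref{app:fid} gives the bound on distinguishability used in all the lower bounds, and Appendix~\ref{app:counter} builds the counter. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}, and Appendix~\ref{app:linear} proves Theorem~\ref{thm:linear}.

\section{Learning the trajectory}
\label{app:upper}

We use the units of Sec.~\ref{sec:alg}, in which $\Lambda=1$ and $T$ is a positive integer. We rely on two results for estimating the expectation values of $K'$ given projectors to accuracy $\gamma$, with failure probability $\delta'$.
\begin{itemize}
\item For arbitrary projectors, $\Or(\log K'\,\log(K'/\delta')/\gamma^2)$ copies suffice \cite[Theorem~1.1]{GPSTW}.
\item For projectors of rank one, $\Or(\log(K'/\delta')/\gamma^2)$ single-copy random Clifford measurements suffice \cite{HKP}.
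\end{itemize}

\subsection{Filtering and refining}

Fix $0<\eta\le1/2$. Let $D$ be the least positive integer with $2^{1-D}\le\eta/(5(D+1)^3)$, and put $\beta=\eta/(5(D+1)^3)$. Then $D=\Or(\log(1/\eta))$.

\begin{lem}
\label{lem:interp}
If $\|\rho_\theta(t)-\rho_{\theta'}(t)\|_1\le\beta$ at the $D+1$ Chebyshev nodes of an interval $I$, then $\dist_I(\theta,\theta')\le\eta$.
\end{lem}

\begin{proof}
Let $B$ be Hermitian with $\|B\|\le1$, and set $f(t)=\tr[B(\rho_\theta(t)-\rho_{\theta'}(t))]$. Every derivative of $f$ is bounded by $2$. The Taylor polynomial $P$ of degree $D$ at the midpoint therefore obeys $|f-P|,\,|f'-P'|\le2^{1-D}\le\beta$ on $I$.

Hence $|P|\le2\beta$ at the nodes. Their Lebesgue constant is at most $D+1$, so $|P|\le2(D+1)\beta$ on $I$. Markov's polynomial inequality gives $|P'|\le4D^2(D+1)\beta$. Thus $|f|,|f'|\le5(D+1)^3\beta=\eta$ on $I$. Maximizing over $B$ proves the claim.
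\end{proof}

Divide $[-1,1]^m$ into cubes of side at most $\beta/(8mT)$, and pick one point of $\Theta$ from each cube that meets $\Theta$. These $K$ points form the initial set $\cS$, and $\log K=\Or(m\log(mT/\eta))$. Let $\theta^\circ$ be the point in the cube of the true parameter. Duhamel's formula and the contractivity of quantum channels give
\begin{equation}
\label{eq:net}
\|\rho_{\theta^\circ}(t)-\rho(t)\|_1\le\beta/8,\qquad 0\le t\le T .
\end{equation}

To filter at time $t$ with accuracy $\gamma\ge\beta$, let $P_{\theta\theta'}$ project onto the positive eigenspace of $\rho_\theta(t)-\rho_{\theta'}(t)$, for $\theta,\theta'\in\cS$. Estimate all the numbers $\tr[P_{\theta\theta'}\rho(t)]$ to accuracy $\gamma/8$. Discard each candidate whose prediction for one of them differs from the estimate by more than $\gamma/4$. If the estimates are accurate, then $\theta^\circ$ survives by \eqref{eq:net}. Any two survivors obey
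\begin{equation}
\|\rho_\theta(t)-\rho_{\theta'}(t)\|_1=2\tr[P_{\theta\theta'}(\rho_\theta(t)-\rho_{\theta'}(t))]\le\gamma .
\end{equation}

A filter costs $\tO(\chi/\gamma^2)$ samples, where $\chi=m^2$ in general. For a pure state and Hamiltonian dynamics the projectors have rank at most one, and we can take $\chi=m$. To refine an interval, we filter with accuracy $\beta$ at the nodes of Lemma~\ref{lem:interp}. This costs $\tO(\chi/\eta^2)$ samples. In the next two subsections we assume that all estimates are accurate, so that $\theta^\circ\in\cS$ throughout.

\subsection{Counting the refinements}

Let $J=J(\eta)$ be the least positive integer with $2^J\ge(1+Jm/\eta^2)^m$. Then $J=\Or(m\log(m/\eta))$. We set $b=7\sqrt J\,\eta$.

\begin{lem}
\label{lem:count}
The algorithm stops after at most $J+\log_2K$ refinements.
\end{lem}

\begin{proof}
After $I$ is refined, every survivor is within $\dist_I\le\eta$ of $\theta^\circ$. In step~1, $\theta^\circ$ is not a leader for $I$, so at most half of $\cS$ survives. In step~2, suppose that $\dist_I(\theta^\circ,\nu_I)>2\eta$. Then all candidates within $\eta$ of $\nu_I$ are discarded, and again at most half of $\cS$ survives. These two cases occur at most $\log_2K$ times in total.

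Call every other refinement a \emph{cut}. After a cut, all survivors are within $3\eta$ of $\nu_I$. Let $\sigma=\rho_{\nu_I}(t)$ be the state in \eqref{eq:witness}. For any two survivors $\vartheta,\vartheta'$, with all states taken at time $t$,
\begin{equation}
\label{eq:cut}
\|(\cL_\vartheta-\cL_{\vartheta'})\sigma\|_1
\le\|\cL_\vartheta(\sigma-\rho_\vartheta)\|_1+\|\cL_\vartheta\rho_\vartheta-\cL_{\vartheta'}\rho_{\vartheta'}\|_1+\|\cL_{\vartheta'}(\rho_{\vartheta'}-\sigma)\|_1\le7\eta .
\end{equation}

Suppose that $J$ cuts occur. For the $j$th cut, let $\sigma_j$ be this state, and let $v_j=\theta-\theta'\in[-2,2]^m$ be the difference of the pair in \eqref{eq:witness}. Choose a Hermitian $B_j$ with $\|B_j\|\le1$ that attains the trace norm there. Define $f_j\in[-1,1]^m$ by $(f_j)_a=\tr[B_j\cL^{(a)}\sigma_j]$. Then $f_j\cdot v_j>b$. The pair defining $v_j$ survived all earlier cuts, so \eqref{eq:cut} gives $|f_i\cdot v_j|\le7\eta$ for $i<j$.

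Put $A_j=(\eta^2/m)\mathbb{I}+\sum_{i<j}f_if_i^\top$. For $j\le J$ we have
\begin{equation}
v_j^\top A_jv_j\le4\eta^2+49(j-1)\eta^2\le b^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $f_j^\top A_j^{-1}f_j\ge(f_j\cdot v_j)^2/(v_j^\top A_jv_j)>1$. Therefore
\begin{equation}
\det A_{j+1}=(1+f_j^\top A_j^{-1}f_j)\det A_j>2\det A_j .
\end{equation}
On the other hand, $\det A_{J+1}\le(\tr A_{J+1}/m)^m\le(\eta^2/m+J)^m$. Dividing by $\det A_1$ yields $2^J<(1+Jm/\eta^2)^m$, contrary to the choice of $J$.
\end{proof}

\subsection{Accuracy between measurements}

\begin{lem}
\label{lem:between}
Suppose that $w(b+2\eta)\le\epsilon/8$. When the algorithm stops, any two survivors obey $\|\rho_\theta(t)-\rho_{\theta'}(t)\|_1\le\epsilon/2$ for all $t\in[0,T]$.
\end{lem}

\begin{proof}
Using the final leaders, define $\sigma(t)=\rho_{\nu_I}(t)$ for $t\in I$. At a shared endpoint, use the later interval. The majorities around the leaders of two consecutive intervals have a candidate in common. Each jump of $\sigma$ therefore has trace norm at most $2\eta$.

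Inside an interval $I$, every survivor $\theta$ satisfies
\begin{equation}
\frac{\mathrm d}{\mathrm dt}(\rho_\theta-\sigma)=\cL_\theta(\rho_\theta-\sigma)+(\cL_\theta-\cL_{\nu_I})\sigma .
\end{equation}
The last term has trace norm at most $b$, because $\nu_I\in\cS$ and \eqref{eq:witness} has no solution. By contractivity, $\|\rho_\theta-\sigma\|_1$ grows by at most $b$ across the interval.

At each multiple of $w$ in $[0,T)$ this norm is at most $\epsilon/8$, since both $\theta$ and the leader passed the initial filters. It is thus at most $\epsilon/8+w(b+2\eta)\le\epsilon/4$ at all times. The triangle inequality completes the proof.
\end{proof}

\subsection{The total cost}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T\le m^2$, take $\eta=\epsilon/2$, refine every interval, and output any survivor. By \eqref{eq:net} its error is at most $\epsilon$. The cost is $\tO(\chi T/\epsilon^2)$, and $T\le(mT)^{2/3}$ in this case.

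If $T>m^2$, run the algorithm with $w=\lceil(T/m^2)^{1/3}\rceil$. Let $\eta$ be the largest power of $1/2$ with $w(7\sqrt{J(\eta)}+2)\eta\le\epsilon/8$. Then $\eta^{-2}=\tO(mw^2/\epsilon^2)$. By Lemma~\ref{lem:between} and \eqref{eq:net}, the output has error at most $\epsilon$. There are $\lceil T/w\rceil$ initial filters and, by Lemma~\ref{lem:count}, $\tO(m)$ refinements. The total cost is
\begin{equation}
\tO\Big(\frac{\chi}{\epsilon^2}\Big(\frac Tw+m^2w^2\Big)\Big)=\tO\Big(\frac{\chi\,(mT)^{2/3}}{\epsilon^2}\Big).
\end{equation}

We stop with an arbitrary output if $\cS$ becomes empty or the bound of Lemma~\ref{lem:count} would be exceeded. In both cases the number of filters then has a fixed upper bound. Each filter uses fresh samples. Taking $\delta'$ to be $\delta$ divided by that bound makes all estimates accurate with probability at least $1-\delta$. Restoring units replaces $T$ by $\Lambda T$.
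\end{proof}

\section{Distinguishing two trajectories}
\label{app:fid}

We follow the fidelity through the branches of an adaptive protocol, as is done for example in Ref.~\cite{Romanov}. A truncation expresses the result through the times chosen under just one of the two hypotheses.

\begin{lem}
\label{lem:fid}
Let $\psi(t)$ and $\psi'(t)$ be families of unit vectors, and let $\mu(t)=1-|\langle\psi(t)|\psi'(t)\rangle|$. Suppose that a protocol accepts $\psi$ with probability at least $2/3$ and accepts $\psi'$ with probability at most $1/3$. Then the times $t_k$ that it chooses when run on $\psi$ satisfy
\begin{equation}
E:=\mathbb{E}\sum_k\mu(t_k)\ge\frac1{432}.
\end{equation}
\end{lem}

\begin{proof}
Modify the protocol so that it stops and rejects just before $\sum_k\mu(t_k)$ would exceed $1/72$. By Markov's inequality, it now accepts $\psi$ with probability at least $2/3-72E$. It still accepts $\psi'$ with probability at most $1/3$.

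For a classical history $y$, let $\omega_y$ and $\omega'_y$ be the unnormalized states of the memory under the two hypotheses. Let $\mathsf F(\omega,\omega')=\|\sqrt\omega\sqrt{\omega'}\|_1$, and consider
\begin{equation}
\Phi=\sum_y\frac{\mathsf F(\omega_y,\omega'_y)}{\prod_k(1-\mu(t_k))}.
\end{equation}
The product runs over the samples received so far in the history $y$. For continuous outcomes the sum is an integral.

Initially $\Phi=1$. Receiving a sample multiplies a numerator and its denominator by the same factor. An instrument $\{\mathcal E_z\}$ cannot decrease $\Phi$, since monotonicity of fidelity gives $\sum_z\mathsf F(\mathcal E_z\omega,\mathcal E_z\omega')\ge \mathsf F(\omega,\omega')$. So $\Phi\ge1$ at the end.

Every denominator is at least $71/72$, so the final states have fidelity $\sum_y\mathsf F(\omega_y,\omega'_y)\ge71/72$. Their trace distance is at most $\sqrt{1-(71/72)^2}\le1/6$. Hence $1/3-72E\le1/6$.
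\end{proof}

We will also use a direct consequence of the definition of $d$. If $\tr[O\rho(t)]$ takes two values on $[0,T]$ that differ by at least $2\epsilon$, then $d(O,\rho)\ge\epsilon$.

\section{A counter on a spin chain}
\label{app:counter}

From now on, $T$ exceeds a sufficiently large absolute constant. Let $n$ be the least positive integer such that
\begin{equation}
L:=p\,2^n\ge48T,\qquad p:=2n+2 .
\end{equation}
Then $L\le144T$ and $n=(1+o(1))\log_2T$.

Cell $j\in\{1,\dots,n\}$ holds a counter qubit $c_j$ and a carry qubit $k_j$. The lowest bit of the counter is $c_1$. We use the name of a qubit also for its value and for its projector onto $\ket1$. With the convention $k_0=1$, define the reversible gates
\begin{equation}
A_j:\ k_j\leftarrow k_j\oplus k_{j-1}c_j,\qquad
B_j:\ \text{apply }A_j,\text{ then }c_j\leftarrow c_j\oplus k_{j-1}.
\end{equation}
Starting from zero carries, $A_1,\dots,A_n$ compute $k_j=c_1\cdots c_j$. Then $B_n,\dots,B_1$ erase the carries and add one to the counter modulo $2^n$.

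A head schedules these gates. It is a single excitation shared among qubits $h_0,\dots,h_{p-1}$. For $1\le j\le n$ we place $h_{n+1-j}$ and $h_{n+1+j}$ in cell $j$. We place $h_{n+1}$ in cell $1$ and $h_0$ in cell $n$. A \emph{step} moves the head from $q$ to $q+1$ modulo $p$ and applies the gate $U_q$, where
\begin{equation}
U_{n+1-j}=B_j,\qquad U_{n+j}=A_j\qquad(1\le j\le n),\qquad U_0=U_{2n+1}=\mathbb I .
\end{equation}
The clock Hamiltonian is
\begin{equation}
\label{eq:clock}
\sum_{q=0}^{p-1}\big(\lambda_qU_q\,\sigma^+_{q+1}\sigma^-_q+\mathrm{h.c.}\big),
\end{equation}
where $\sigma_q^\pm$ raise and lower $h_q$. The amplitudes $\lambda_q$ are specified below. Each term acts within two neighboring cells.

Let $\ket{x=0}$ be the basis state with the head at $0$ and all $c_j=k_j=1$. For an integer $x$, let $\ket x$ be the basis state reached after $x$ steps. Write $x=rp+q$ with $0\le q<p$. Induction on the steps gives the following description, for $0\le j\le n$.
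\begin{itemize}
\item If $q=n+1+j$, the counter holds $r$ modulo $2^n$.
\item If $q=n+1-j$, its lowest $j$ bits are those of $r-1$ and its other bits are those of $r$.
\item In both cases, $k_i=c_1\cdots c_i$ for $i\le j$, and $k_i=0$ for $i>j$.
\item If $q=0$, the counter and carries are as for $q=1$.
\end{itemize}
The states $\ket0,\dots,\ket{L-1}$ are therefore distinct, and $\ket{x+L}=\ket x$. Among them, $k_n=1$ holds only for $x=0,1,L-1$.

\section{Lower bound for adaptive protocols}
\label{app:lower}

Let $W=2^\ell$ be the power of two with $(T/p)^{1/3}\le W<2(T/p)^{1/3}$. We set
\begin{equation}
S=\Big\lfloor\frac T{pW}\Big\rfloor,\qquad \kappa=(pT)^{-1/3},\qquad g=\sqrt{2\kappa e^{-\kappa}},\qquad \alpha=40\epsilon\le\frac23,\qquad \eta=\frac{2\alpha}W .
\end{equation}
For large $T$ we have $2\le\ell<n$ and $\frac14(T/p)^{2/3}\le S\le2^{n-\ell}$. As $T\to\infty$,
\begin{equation}
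\label{eq:limits}
\frac{2\ell+1}p\to\frac13,\qquad \kappa p\to0,\qquad \kappa pW\ge p^{1/3}\to\infty,\qquad \kappa^3T=\frac1p\to0 .
\end{equation}

In \eqref{eq:clock} we take $\lambda_0=1-(1-g)k_n$ and $\lambda_{2n+1}=1-k_n$. All other amplitudes equal $1$. This removes the bond between $\ket{L-1}$ and $\ket0$ and weakens the bond between $\ket0$ and $\ket1$. On the span of the states $\ket x$, the clock Hamiltonian acts as
\begin{equation}
\mathsf h=g\ket1\bra0+\sum_{x=1}^{L-2}\ket{x+1}\bra x+\mathrm{h.c.}
\end{equation}
We write $a_x(t)=\bra xe^{-i\mathsf ht}\ket0$.

\subsection{The wave packet}

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1/100]$ and $1$ on $[-1/200,\infty)$. Put $F(y)=ge^{-\kappa y}\zeta(\kappa y)$, and define
\begin{equation}
\Psi_0(t)=e^{-2\kappa t},\qquad \Psi_x(t)=(-i)^xF(2t-x)\quad(1\le x<L).
\end{equation}

\begin{lem}
\label{lem:packet}
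For large $T$, we have $\|a(t)-\Psi(t)\|\le1/4$ for all $t\in[0,T]$.
\end{lem}

\begin{proof}
At $t=0$,
\begin{equation}
\|a(0)-\Psi(0)\|^2\le\sum_{1\le x\le1/(100\kappa)}g^2e^{2\kappa x}\le\frac{e^{1/50}}{50}<(0.15)^2 .
\end{equation}
We now bound the residual $\mathsf r=i\dot\Psi-\mathsf h\Psi$. For large $T$ we have $\kappa\le1/200$, so $F(y)=ge^{-\kappa y}$ for $y\ge-1$. The choice of $g$ then gives
\begin{equation}
\mathsf r_0=ie^{-2\kappa t}(g^2e^\kappa-2\kappa)=0 .
\end{equation}
For $x\ge1$, put $y=2t-x$. Then
\begin{equation}
\mathsf r_x=i(-i)^x\big[2F'(y)-F(y+1)+F(y-1)\big].
\end{equation}
This holds at $x=1$ because $g\Psi_0=F(2t)$, and at $x=L-1$ because $F(2t-L)=0$.

By Taylor's theorem, $|\mathsf r_x|\le\frac13\max_{|z-y|\le1}|F'''(z)|=\Or(g\kappa^3e^{-\kappa y})$. Moreover $\mathsf r_x=0$ for $y<-1-1/(100\kappa)$. Summing the geometric series gives $\|\mathsf r\|^2=\Or(g^2\kappa^5)=\Or(\kappa^6)$. Duhamel's formula now yields $\|a(t)-\Psi(t)\|\le0.15+\Or(\kappa^3T)$, and \eqref{eq:limits} finishes the proof.
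\end{proof}

\subsection{The hidden comparison}

Add a qubit $f_j$ to each cell $j\ge\ell$. We call $f_\ell$ the \emph{probe} and the others \emph{flags}. The initial state is $\ket{x=0}$ with all $f_j=0$. The observable $O$ is the Pauli operator $X$ on the probe.

Let $H_\varnothing$ be the clock Hamiltonian just defined. It acts trivially on the new qubits, so $[H_\varnothing,O]=0$. Its trajectory is
\begin{equation}
\psi_\varnothing(t)=\sum_xa_x(t)\ket x\ket{0\cdots0}.
\end{equation}

For a secret $s\in\{0,\dots,S-1\}$ with bits $s_1,s_2,\dots$, lowest first, define
\begin{equation}
C_j:\ f_j\leftarrow f_j\oplus f_{j-1}\,\mathbf 1[c_j=s_{j-\ell}]\qquad(\ell<j\le n).
\end{equation}
Let $R(\phi)=e^{-i\phi Y}$, and let $G=Z\,R((-1)^{c_\ell}\eta)$ act on the probe, controlled by $c_\ell$. We obtain $H_s$ from $H_\varnothing$ by changing the following gates in \eqref{eq:clock}, where the rightmost factor acts first:
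\begin{equation}
\begin{aligned}
U_{n+\ell+1}&=A_{\ell+1}C_{\ell+1}G, &\qquad U_{n+j}&=A_jC_j\quad(\ell+1<j\le n),\\
U_{2n+1}&=Z\text{ on }f_n, & U_{n+1-j}&=B_jC_j\quad(\ell<j\le n).
\end{aligned}
\end{equation}
Each term still acts within two neighboring cells, so $H_s$ is a spin-chain Hamiltonian.

The new gates use the counter only as a control. After $x$ steps, with $0\le x<L$, the initial state therefore becomes $\ket x\ket{u_s(x)}$ for a unit vector $u_s(x)$ of the probe and flags. These states are orthonormal. Their span is invariant under $H_s$, which acts on it by the same matrix $\mathsf h$. Hence, exactly,
\begin{equation}
\label{eq:traj}
\psi_s(t)=\sum_xa_x(t)\ket x\ket{u_s(x)} .
\end{equation}

Put $x_r=rp+n+1$. \emph{Cycle} $r$ consists of the sites $x_r\le x<x_{r+1}$. \emph{Block} $s$ consists of the cycles $sW\le r<(s+1)W$. We call a site \emph{low} if its head position obeys $|q-n-1|\le\ell$. Each full cycle has $2\ell+1$ low sites.

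\begin{lem}
\label{lem:probe}
Let $o(x)=\langle0\cdots0|u_s(x)\rangle$ and $\xi(x)=\bra{u_s(x)}O\ket{u_s(x)}$. Then $o(x)$ is real, and the following hold.
\begin{enumerate}
\item[(i)] Outside block $s$, we have $o(x)\ge\cos\eta$ and $|\xi(x)|\le2\eta$.
\item[(ii)] Inside block $s$, we have $o(x)\ge\cos\alpha$ and $\xi(x)\ge0$.
\item[(iii)] At the low sites of the cycles $sW+W/4\le r<sW+W/2$, we have $\xi(x)\ge\sin\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
For $x\le x_0$ the probe and flags remain zero. Consider a cycle $r$ that starts with zero flags. On the way up, $G$ acts. The gates $C_j$ then set $f_n=f_\ell$ if the cycle lies in block $s$, and $f_n=0$ otherwise. Next, $Z$ acts on $f_n$. On the way down, each $C_j$ acts before $c_j$ or $f_{j-1}$ changes, so it erases $f_j$. The cycle therefore ends with zero flags. Its net action on the probe is $R(\pm\eta)$ in block $s$ and $ZR(\pm\eta)$ in the other blocks. The sign is $+$ in the first half of a block and $-$ in the second.

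Each half has an even number $W/2$ of cycles, and $(ZR(\pm\eta))^2=\mathbb I$. In block $s$, the second half undoes the first. So every block starts with the probe in $\ket0$. At $x_r$ the probe is in the state $R(\phi_r)\ket0$, where
\begin{equation}
\phi_{sW+i}=\eta\min\{i,W-i\}\in[0,\alpha]\qquad(0\le i\le W),
\end{equation}
and $\phi_r\in\{0,\pm\eta\}$ for all other $r$.

Within cycle $r$, it follows that
\begin{equation}
u_s(x)=\cos\phi\,\ket0\ket{0\cdots0}\pm\sin\phi\,\ket1\ket z,\qquad \phi\in\{\phi_r,\phi_{r+1}\},
\end{equation}
for a string $z$ of flag values. Thus $o(x)=\cos\phi$ and $|\xi(x)|\le|\sin2\phi|$, which gives (i).

At a low site, $z$ is zero and the sign is $+$, so $\xi(x)=\sin2\phi$. At any other site of block $s$, the string $z$ has $f_{\ell+1}=1$, so $\xi(x)=0$. Since $\alpha<\pi/4$, this gives (ii). In (iii) we also have $\phi\ge\eta W/4=\alpha/2$.
\end{proof}

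\subsection{The violation and its cost}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that $d(O,\rho)\ge\epsilon$ for each $H_s$. Let $t_s=x_{sW+W/2}/2$. Then $t_s\le(SWp+n+1)/2\le T$. Let $\mathcal G$ be the set of sites in Lemma~\ref{lem:probe}(iii). For $x$ in cycle $sW+W/2-i$, with $1\le i\le W/4$, we have $0<2t_s-x\le ip$. Therefore
\begin{equation}
\sum_{x\in\mathcal G}|\Psi_x(t_s)|^2\ge(2\ell+1)g^2\sum_{i=1}^{W/4}e^{-2\kappa p\,i}
=(2\ell+1)g^2\,\frac{1-e^{-\kappa pW/2}}{e^{2\kappa p}-1}.
\end{equation}
By \eqref{eq:limits} the right-hand side tends to $1/3$, so it is at least $1/4$ for large $T$. Lemma~\ref{lem:packet} then gives $\sum_{x\in\mathcal G}|a_x(t_s)|^2\ge(1/2-1/4)^2=1/16$.

We now apply \eqref{eq:traj}, Lemma~\ref{lem:probe} and the bound $\sin\alpha\ge0.9\alpha$. For large $T$,
\begin{equation}
\bra{\psi_s(t_s)}O\ket{\psi_s(t_s)}=\sum_x|a_x(t_s)|^2\xi(x)\ge\frac{0.9\alpha}{16}-\frac{4\alpha}W\ge\frac\alpha{20}=2\epsilon .
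\end{equation}
The expectation value vanishes at $t=0$, so $d(O,\rho)\ge\epsilon$. None of the conditions on $T$ depends on $\epsilon$.

It remains to bound the number of samples. Let $\mu_s(t)=1-|\langle\psi_\varnothing(t)|\psi_s(t)\rangle|$. The inner product equals $\sum_x|a_x(t)|^2o(x)$, so Lemma~\ref{lem:probe} gives
\begin{equation}
\mu_s(t)\le\frac{\eta^2}2+\frac{\alpha^2}2\sum_{x\in\text{block }s}|a_x(t)|^2 .
\end{equation}
The blocks are disjoint. For every $t$, it follows that
\begin{equation}
\frac1S\sum_s\mu_s(t)\le\frac{2\alpha^2}{W^2}+\frac{\alpha^2}{2S}\le4\alpha^2\Big(\frac pT\Big)^{2/3}.
\end{equation}

Take a tester that uses at most $M$ samples, and apply Lemma~\ref{lem:fid} to each pair $(\psi_\varnothing,\psi_s)$. The distribution of its times under $\psi_\varnothing$ does not depend on $s$. Averaging over $s$ gives
\begin{equation}
4\alpha^2(p/T)^{2/3}M\ge\frac1{432}.
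\end{equation}
Since $\alpha=40\epsilon$ and $p=\Or(\log T)$, the theorem follows.
\end{proof}

\section{Linear lower bounds}
\label{app:linear}

Both parts of Theorem~\ref{thm:linear} use the same device. Let $H$ be a Hamiltonian, and let $\Pi$ be a projector that annihilates the initial state. Write $P(t)$ for the expectation value of $\Pi$ at time $t$ under $H$. Add an idle probe in the state $\ket0$, and let $O$ be its Pauli $X$ operator, so that $[H,O]=0$. Define
\begin{equation}
V=\exp(-2i\epsilon\,\Pi\otimes Y),\qquad H'=VHV^\dagger .
\end{equation}
Since $V$ fixes the initial state, the two trajectories are related by $\psi'(t)=V\psi(t)$. Consequently
\begin{equation}
\label{eq:spike}
\bra{\psi'(t)}O\ket{\psi'(t)}=\sin(4\epsilon)P(t),\qquad \mu(t)=(1-\cos2\epsilon)P(t)\le2\epsilon^2P(t).
\end{equation}
We have $\sin4\epsilon\ge3\epsilon$ and $P(0)=0$. So $H'$ has $d(O,\rho)\ge\epsilon$ whenever $P(t)\ge2/3$ for some $t\in[0,T]$.

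\subsection{Nonadaptive protocols on spin chains}

Take the counter of Appendix~\ref{app:counter} with all $\lambda_q=1$, and call its Hamiltonian $H_{\rm ring}$. It acts on the states $\ket x$ as uniform hopping on a ring of length $L$. Define
\begin{equation}
\hat c=\sum_{j<n}2^{j-1}c_j-2^{n-1}c_n,\qquad
Q=p\Big(\hat c+\sum_{q=0}^nh_q-\sum_{j=1}^{n-1}2^jk_jh_{n+1-j}\Big)+\sum_{q=0}^{p-1}q\,h_q .
\end{equation}
The operator $Q$ is diagonal. It is a sum of one term per cell, each of norm $\Or(L)$.

Let $x=rp+q$ with $|x|\le L/4$. By the description in Appendix~\ref{app:counter}, $\hat c=r$ for $q\ge n+1$, and $\hat c=r-1$ for $q\in\{0,1\}$. For $q=n+1-j$ with $1\le j<n$, we have $\hat c=r-1+2^jk_j$. In all cases
\begin{equation}
\label{eq:Q}
Q\ket x=x\ket x\qquad(|x|\le L/4).
\end{equation}

Add a timer qubit to cell $n$, initially in $\ket0$, and start the counter in $\ket{x=0}$. For real $s\in[T/2,T]$, set
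\begin{equation}
H^{(s)}=H_{\rm ring}+\frac{2\pi}sQ+\frac\pi{2s}Y_{\rm timer},\qquad \Pi=h_0\,k_n\,\ket1\bra1_{\rm timer}.
\end{equation}
Because $L=\Or(T)$, this is a spin-chain Hamiltonian. We place the probe in cell $n$ as well. Then $V$ acts within that cell, and $VH^{(s)}V^\dagger$ is also a spin-chain Hamiltonian. Let $P_s(t)$ be the expectation value of $\Pi$ under $H^{(s)}$.

\begin{lem}
\label{lem:bloch}
We have $P_s(s)=1-\Or(2^{-12T})$. For all $t\in[0,T]$,
\begin{equation}
P_s(t)\le\min\{1,|t-s|^{-1}\}+\Or(2^{-12T}).
\end{equation}
\end{lem}

\begin{proof}
On the ring, $h_0k_n$ projects onto $\ket{x=0}$. So $P_s(t)$ is $\sin^2(\pi t/2s)$ times the return probability of the clock.

First replace the ring by the infinite line, with shift operator $\mathsf S$ and potential $\omega x$, where $\omega=2\pi/s$. In the interaction picture the hopping is $e^{i\omega t}\mathsf S+\mathrm{h.c.}$ These operators commute at different times, and their integral is $(2/\omega)\sin(\omega t/2)(e^{i\omega t/2}\mathsf S+\mathrm{h.c.})$. A Fourier transform shows that the return amplitude is the Bessel function $J_0((4/\omega)\sin(\omega t/2))$.

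By \eqref{eq:Q}, the Dyson series in the hopping for the ring and for the line agree at all orders $k\le L/4$. Each remainder is at most $\sum_{k>12T}(2T)^k/k!\le\sum_{k>12T}2^{-k}$. Hence
\begin{equation}
P_s(t)=\sin^2\Big(\frac{\pi t}{2s}\Big)\,J_0\Big(\frac{2s}\pi\sin\frac{\pi t}s\Big)^2+\Or(2^{-12T}).
\end{equation}
The main term equals $1$ at $t=s$ and never exceeds $1$. For $0\le t\le2s$, the standard bound $J_0(z)^2\le2/(\pi|z|)$ shows that it is at most
\begin{equation}
\frac1{2s}\Big|\tan\frac{\pi t}{2s}\Big|=\frac1{2s}\Big|\cot\frac{\pi(t-s)}{2s}\Big|\le\frac1{\pi|t-s|}.
\end{equation}
Since $T\le 2s$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
Take the set of all $H^{(s)}$ and $VH^{(s)}V^\dagger$. The former commute with $O$. The latter have $d(O,\rho)\ge\epsilon$, by Lemma~\ref{lem:bloch}. For any tester, Lemma~\ref{lem:fid} and \eqref{eq:spike} give $2\epsilon^2\,\mathbb E\sum_kP_s(t_k)\ge1/432$ for every $s$.

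If the tester is nonadaptive, the distribution of its times does not depend on $s$. By Lemma~\ref{lem:bloch}, the average of $P_s(t)$ over $s\in[T/2,T]$ is $\Or(T^{-1}\log T)$, uniformly in $t\in[0,T]$. The tester therefore needs $\Omega(T/(\epsilon^2\log T))$ samples.
\end{proof}

\subsection{Adaptive protocols without locality}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
Let $L'$ be the power of two with $T/2<L'\le T$. On $\log_2L'$ qubits, choose $H$ with $\|H\|\le\pi$ such that $e^{-iH}$ is the cyclic shift $\ket x\mapsto\ket{x+1}$ of the computational basis. The initial state is $\ket0$.

For $s=1,\dots,L'-1$, apply the device above with $\Pi=\ket s\bra s$. Here $P_s(t)=|\bra se^{-iHt}\ket0|^2$. Since $P_s(s)=1$, each resulting Hamiltonian $H'_s$ has $d(O,\rho)\ge\epsilon$. Also $\sum_sP_s(t)\le1$ for every $t$.

Take a tester with at most $M$ samples, and apply Lemma~\ref{lem:fid} to each pair $(H,H'_s)$. The first Hamiltonian is the same in all pairs, so we may sum over $s$. By \eqref{eq:spike}, this gives $2\epsilon^2M\ge(L'-1)/432$.
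\end{proof}

\end{document}
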